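# The price of dimension for greedy-type algorithms in reduced basis construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak greedy algorithm builds reduced bases whose uniform error is bounded by a fixed power of the Kolmogorov width, but each step is a global search over the parameter set. Adaptive and stochastic searches, such as polytope division, are meant to make the cost polynomial in the number $d$ of parameters. We prove that no such search can keep the guarantee, and we determine what can be achieved instead.

For solution maps that are bounded and holomorphic on a polydisc of radius $\rho$, every adaptive randomized method that achieves the power $\theta$ of the width needs $\exp(cd\rho^{-2/\theta}-4)$ evaluations. An explicit stochastic greedy process matches this up to a factor $O(\theta^{-4})$ in the exponent. The best power available from $Q$ evaluations is therefore asymptotic to $2\log\rho/\log(d/\log Q)$.

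The obstruction persists when the model is affine, coercive and fully known. Unless NP = RP, no polynomial-time algorithm achieves any fixed power of the width, even for diffusion on a network with arbitrarily small contrast. We also prove a width-based rate for the Randomized Polytope Division Method (R-PDM).

## 1. Introduction

Greedy sampling is the standard way to construct reduced bases. Its theory assumes that every step finds a parameter at which the error is nearly maximal, while implementations inspect only finitely many parameters. This paper determines how many must be inspected, however they are chosen.

### The sample size problem

Let $P=[-1,1]^d$, let $V$ be a real Hilbert space, and let $u:P\to V$ be a solution map. The loss of a subspace $W$ and the Kolmogorov width are

$$\mathscr L(W)=\max_{p\in P}\operatorname{dist}(u(p),W),\qquad \mathsf d_n=\inf_{\dim W\le n}\mathscr L(W).$$

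For a configuration $\eta=(p_1,\dots,p_k)$, let $V_\eta$ be the span of the snapshots $u(p_i)$. Put $J(p,\eta)=\operatorname{dist}(u(p),V_\eta)$ and $\mathscr L(\eta)=\mathscr L(V_\eta)$. Minimizing this loss is the Configuration Optimization Problem that motivates the work of Nielen and Tse [13].

Suppose that $\|u\|\le1$ and that each new point satisfies $J(p_{k+1},\eta_k)\ge\gamma\mathscr L(\eta_k)$. By [7], which builds on [4],

$$\mathscr L(\eta_{2n})\le\sqrt2\,\gamma^{-1}\,\mathsf d_n^{1/2}.\tag{1.1}$$

This bound does not depend on $d$, but it ignores the cost of finding the points.

**Problem 1.1.** Given $\theta\in(0,1)$, how much work is needed to construct a space with $\mathscr L(W)\lesssim\mathsf d_n^{\theta}$? Can an adaptive or stochastic search make this work polynomial in $d$?

### Literature overview

Many strategies reduce the cost of the search, including adaptively enriched training sets [10], polytope division [14] and its randomized version [13]. Nielen, Tse and Veroy [14] identify two difficulties: the lack of guidance on the sample size, and its growth with $d$.

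Cohen, Dahmen, DeVore and Nichols [6] show that random training sets of size polynomial in the inverse accuracy suffice. They assume an algebraic rate of polynomial approximation, whose constant grows with $d$ when the parameters are equally important. Li, Wang and Zhang [11] obtain the rate $\exp(-cn^{1/d})$ for empirical interpolation of analytic families, using one random candidate per step. Our upper bounds use their scheme of counting successful steps and applying the determinant estimate of [7]. Sublevel-set estimates of the kind we need go back to [5, 12].

Lower bounds are known for recovering smooth functions from samples [1, 15]. They do not address Problem 1.1, since a good subspace can be easy to find when the function is hard to recover. For example, one nonzero snapshot suffices if $\mathsf d_1=0$. We know of no earlier lower bound for Problem 1.1. Ours uses Gaussian masking, as in query lower bounds for principal component analysis [16]. Our hardness result combines Håstad's theorem [9] with the classical idea of pruning a self-reduction tree [8].

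### Outline of paper

Section 2 defines the class of methods. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats algorithms that know the model, and Section 6 treats R-PDM. Two auxiliary lemmas are proved in Appendix A.

The main contributions are these.

1. Every fixed power $\theta\in(0,1)$ costs $e^{\Theta(d)}$ evaluations for fixed $n$ (Theorems 3.1 and 4.1).
2. For smaller budgets we find the optimal power, including its leading constant, and a kernel that attains it (Corollary 4.2).
3. For affine coercive problems, no fixed power is attainable in polynomial time unless NP = RP (Theorem 5.3).
4. At its own budget, R-PDM attains a power of order $1/(\log d\,\log n)$ (Theorem 6.1).

## 2. Basis construction as a sampling method

Fix $\rho>1$, and let $\mu$ be the uniform probability measure on $P$. Outside Section 5, $V$ is separable and infinite-dimensional. We call $u$ *admissible* if it satisfies the following.

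**Assumption 2.1.**

1. (*Holomorphy*) The map $u$ extends holomorphically to $\{z\in\mathbb C^d:\max_j|z_j|<\rho\}$, with values in the complexification of $V$.
2. (*Boundedness*) The extension satisfies $\|u(z)\|\le1$.

After scaling the load, this holds for diffusion with coefficient $1+\sum_jp_j\psi_j$ whenever $\|\sum_j|\psi_j|\|_\infty<1/\rho$.

**Definition 2.2.** A *sampling method with budget $Q$* chooses $p_1,\dots,p_Q\in P$ successively and observes each $u(p_i)$ exactly. It then returns a subspace $W$ with $\dim W\le Q$. Every choice is a measurable function of the earlier observations and an independent random seed.

An evaluation of $J(p,\eta)$ costs at most one observation. The definition therefore covers fixed and adaptive training sets and both polytope division methods. Computation is free, and $W$ need not be spanned by snapshots.

**Definition 2.3.** A sampling method has *exponent* $\theta\in(0,1]$ *at level* $n\ge1$ if there is a constant $C$ such that

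$$\mathbb P\big(\mathscr L(W)\le C\,\mathsf d_n^{\theta}\big)\ge3/4\qquad\text{for every admissible }u.$$

The constant may depend on everything except $u$. We write $\theta^*(d,n,Q)$ for the supremum of the exponents attainable with budget $Q$.

The upper bounds use a special case of the processes in [13].

**Definition 2.4.** Let $\nu$ be a probability measure on $P$ and let $N\ge1$. The transition kernel $\lambda_{\nu,N}(\eta,\cdot)$ is the law of a maximizer of $J(\cdot,\eta)$ among $N$ fresh independent samples from $\nu$.

We start from the empty configuration and write $\eta_k$ for the state after $k$ jumps. Running $k$ steps of $\lambda_{\nu,N}$ is a sampling method with budget $kN$.

## 3. Lower bounds: Sampling Methods

This section shows that adaptivity and randomization do not remove the curse of dimensionality.

**Theorem 3.1.**

1. If a sampling method with budget $Q$ has exponent $\theta$ at some level, then
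$$\log Q\ge\frac{d}{11}\,\rho^{2-2/\theta}-4.$$
2. Let $L\ge3$ be an integer, let $d$ be sufficiently large in terms of $L$, and let $Q\le\lfloor d/L\rfloor^{L/3}$. For every method with budget $Q$, there is an admissible $u$ with
$$\mathsf d_1\le C_L\,d^{-L/6}\qquad\text{and}\qquad\mathbb P\big(\mathscr L(W)\ge\rho^{-L}/8\big)\ge2/5.$$

**Remark 3.2.** Part (2) shows that the obstruction appears at moderate accuracy. Reaching a small fixed error $\varepsilon$ takes $d^{\Omega(\log(1/\varepsilon))}$ evaluations, even when the solution manifold is much closer than $\varepsilon$ to a single line. Budgets polynomial in $d$ and $1/\varepsilon$ are thus also excluded.

The proof hides one important direction in small polynomial noise. Fix positive integers $m,\ell,k$ with $m\ell\le d$ and $L:=k\ell\ge2$. Split the first $m\ell$ parameters into blocks $p^{(1)},\dots,p^{(\ell)}$ of length $m$, and define

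$$\phi(p)=m^{-\ell/2}\,p^{(1)}\otimes\dots\otimes p^{(\ell)},\qquad\Phi(p)=\phi(p)^{\otimes k}.$$

Set

$$D=20Q,\qquad\Gamma=\sqrt D+\sqrt{2Lm+6},\qquad\tau=\frac1{10}\Big(\frac{m^\ell}{10Q}\Big)^{k/2}.$$

Identify $\mathbb R^D$ with a subspace of $V$. Choose independently a $D\times m^L$ standard Gaussian matrix $G$, a uniform vertex $\xi$ of $P$, and a uniform coordinate vector $\mathbf e$ of $\mathbb R^D$. Consider

$$u(p)=\frac{\rho^{-L}}{2\tau}\Big(G\Phi(p)+\tau\langle\Phi(\xi),\Phi(p)\rangle\,\mathbf e\Big).\tag{3.1}$$

The next two lemmas show that the noise is uniformly small and still conceals $\mathbf e$.

**Lemma 3.3.** With probability at least $1-e^{-3}$, we have $\|G\Phi(p)\|\le\Gamma$ on $P$ and $\|G\Phi(z)\|\le(2\rho)^L\Gamma$ on the polydisc of radius $\rho$.

*Proof.* For $v_1,\dots,v_L\in\{\pm1\}^m$, the vector $m^{-L/2}G(v_1\otimes\dots\otimes v_L)$ is standard Gaussian in $\mathbb R^D$. By Gaussian concentration, its norm exceeds $\Gamma$ with probability at most $e^{-Lm-3}$. Take a union bound over the $2^{Lm}$ choices. Multilinearity extends the estimate to all $v_i\in[-1,1]^m$. Splitting each factor into real and imaginary parts gives the complex estimate. ∎

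**Lemma 3.4.** Apply a method with budget $Q$ to the random map (3.1). Then $\operatorname{dist}(\mathbf e,W)\ge1/2$ with probability at least $0.47$.

*Proof.* Let $\mathbb P_1$ denote this experiment. Let $\mathbb P_0$ denote the experiment in which the second term in (3.1) is deleted.

Apply Gram–Schmidt to $\Phi(p_1),\dots,\Phi(p_Q)$ to obtain $\varphi_1,\dots,\varphi_Q$, with $\varphi_i=0$ at a dependent step. Put $\alpha_i=\tau\langle\Phi(\xi),\varphi_i\rangle$. The observations carry the same information as the vectors

$$y_i=G\varphi_i\quad\text{under }\mathbb P_0,\qquad y_i=G\varphi_i+\alpha_i\mathbf e\quad\text{under }\mathbb P_1.$$

The vector $\varphi_i$ is determined by the seed and $y_1,\dots,y_{i-1}$, and it is orthogonal to its predecessors. Conditionally on these data and on $(\xi,\mathbf e)$, the vector $G\varphi_i$ is therefore standard Gaussian whenever $\varphi_i\ne0$. Hence the joint law of the seed, $\xi$, $\mathbf e$ and $(y_i)$ under $\mathbb P_1$ has density

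$$Z=\exp\Big(\sum_i\alpha_i\langle y_i,\mathbf e\rangle-\frac12\sum_i\alpha_i^2\Big)$$

with respect to their law under $\mathbb P_0$.

Under $\mathbb P_0$, the points $p_i$ and the space $W$ are independent of $(\xi,\mathbf e)$. Let $E=\operatorname{span}\{\phi(p_i)\}$, and write $\Pi$ for orthogonal projections. Every $\varphi_i$ lies in $E^{\otimes k}$, so

$$\sum_i\alpha_i^2\le\tau^2\|\Pi_E\phi(\xi)\|^{2k}.\tag{3.2}$$

The second-moment matrix of $\phi(\xi)$ is $m^{-\ell}I$, which gives $\mathbb E_0\|\Pi_E\phi(\xi)\|^2\le Qm^{-\ell}$. By Markov's inequality and (3.2), the event $\sum_i\alpha_i^2\le1/100$ has probability at least $9/10$.

Stop the martingale $\sum_i\alpha_i\langle y_i,\mathbf e\rangle$ just before the predictable sum $\sum_i\alpha_i^2$ exceeds $1/100$. The stopped value has variance at most $1/100$, so it is below $-1/2$ with probability at most $1/25$.

Finally, $\mathbb E_0\|\Pi_W\mathbf e\|^2\le Q/D=1/20$. Thus $\operatorname{dist}(\mathbf e,W)<1/2$ has probability at most $1/15$.

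Outside these three exceptional events, $Z\ge e^{-0.505}$ and $\operatorname{dist}(\mathbf e,W)\ge1/2$. Consequently,

$$\mathbb P_1\big(\operatorname{dist}(\mathbf e,W)\ge1/2\big)\ge e^{-0.505}\Big(1-\frac1{10}-\frac1{25}-\frac1{15}\Big)>0.47.\qquad∎$$

*Proof of Theorem 3.1.* Suppose that $\tau\ge2^L\Gamma$. On the event of Lemma 3.3, the map (3.1) is admissible, because $|\langle\Phi(\xi),\Phi(z)\rangle|\le\rho^L$. Its values on $P$ lie within $\rho^{-L}\Gamma/(2\tau)$ of the line spanned by $\mathbf e$. If also $\operatorname{dist}(\mathbf e,W)\ge1/2$, then

$$\operatorname{dist}(u(\xi),W)\ge\frac{\rho^{-L}}{2\tau}\Big(\frac\tau2-\Gamma\Big)\ge\frac{\rho^{-L}}8.$$

Both events hold with probability at least $0.47-e^{-3}>2/5$. Averaging over $(G,\xi,\mathbf e)$ yields a fixed admissible $u$ such that

$$\mathsf d_1\le\rho^{-L}\,\Gamma/\tau,\qquad\mathbb P\big(\mathscr L(W)\ge\rho^{-L}/8\big)\ge2/5.\tag{3.3}$$

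For (1), take $\ell=\lceil\log(10Q)\rceil$ and $m=\lfloor d/\ell\rfloor$. Suppose first that $m\ge11>4e$, and let $k\to\infty$. Then $\tau\ge(m/e)^{L/2}/10$ and $\Gamma=O(\sqrt L)$, so (3.3) applies for all large $k$. Since $3/4+2/5>1$ and $\mathsf d_n\le\mathsf d_1$, Definition 2.3 gives

$$\rho^{-L}/8\le C\big(\rho^{-L}\Gamma/\tau\big)^\theta.$$

Taking $L$-th roots and passing to the limit yields $m\le e\rho^{2/\theta-2}$. Whether or not $m\ge11$, it follows that $d/\ell<m+1\le11\rho^{2/\theta-2}$. Since $\ell\le\log Q+4$, this proves (1).

For (2), take $k=1$, $\ell=L$ and $m=\lfloor d/L\rfloor$. Then $\tau\ge10^{-3/2}m^{L/3}$ and $\Gamma=O_L(m^{L/6})$. Thus (3.3) applies for large $d$ and gives the claim. ∎

## 4. Upper bounds: Stochastic Greedy Methods

We now match the lower bound. For small exponents, the candidates are drawn close to the centre of $P$, although the error is controlled on all of $P$.

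**Theorem 4.1.** Let $n\ge1$, and consider either of the following choices.

1. Let $0<\theta\le\theta_0(\rho)$. Let $\nu$ have independent coordinates with law $\mathcal N(0,\theta^4)$ conditioned on $[-1,1]$, and set
$$N=\big\lfloor\exp\big(C_1(\rho)\,\theta^{-4}\rho^{-2/\theta}d\big)\big\rfloor,\qquad m=\lceil n/\theta\rceil.$$
2. Let $0<\theta<1$. Set $\nu=\mu$, $N=\lceil e^{C_2(\rho,\theta)d}\rceil$ and $m=\lceil n/(1-\sqrt\theta)\rceil$.

For suitable positive constants $\theta_0,C_1,C_2$, the process with kernel $\lambda_{\nu,N}$ satisfies

$$\mathbb P\big(\mathscr L(\eta_{36m})\le\sqrt2\,\mathsf d_n^{\theta}\big)\ge1-e^{-m}\qquad\text{for every admissible }u.$$

**Corollary 4.2.** If $d/\log Q\to\infty$ and $Q\ge\max\{2,(n\log d)^2\}$, then

$$\theta^*(d,n,Q)=(1+o(1))\,\frac{2\log\rho}{\log(d/\log Q)}.$$

The proof replaces the weak greedy condition by a power condition. For $\Lambda\ge1$, set

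$$S_\Lambda(\eta)=\{p\in P:J(p,\eta)\ge\mathscr L(\eta)^\Lambda\}.$$

Call a step *successful* if $p_{k+1}\in S_\Lambda(\eta_k)$. The following two lemmas are versions of the determinant estimate in [7] and of the classical two-constants theorem. Their proofs are in Appendix A.

**Lemma 4.3.** If at least $m>n$ of the first $K$ steps are successful, then $\mathscr L(\eta_K)\le\sqrt2\,\mathsf d_n^{(1-n/m)/\Lambda}$.

**Lemma 4.4.** Let $U\supset[0,1]$ be a bounded convex domain in $\mathbb C$ with Green function $G_U$. Let $g$ be holomorphic on $U$ with $|g|\le1$. For an interval $I\subset[0,1)$, put $\gamma=\inf_{t\in I}G_U(1,t)$. Then

$$\big|\{t\in I:|g(t)|<|g(1)|^\Lambda\}\big|\le2e\operatorname{diam}(U)\,e^{-\gamma\Lambda}.$$

We apply Lemma 4.4 to a scalar component of the residual. If $\mathscr L(\eta)=0$, then $S_\Lambda(\eta)=P$ and there is nothing to estimate. Otherwise, let $p^*$ maximize $J(\cdot,\eta)$, and let $w\perp V_\eta$ be the normalized residual of $u(p^*)$. The holomorphic function $f=\langle u,w\rangle$ satisfies

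$$|f|\le1,\qquad f(p^*)=\mathscr L(\eta),\qquad|f(p)|\le J(p,\eta)\quad(p\in P).\tag{4.1}$$

**Lemma 4.5.** Let $0<r\le1$ satisfy $R:=(\rho-r)/(1+r)>1$, and let $Y$ be a random point of $[-r,r]^d$. Suppose that $I=[a,a+h]\subset[0,1)$ and

$$8eR\Big(\frac{R(1-a)}{R^2-a}\Big)^\Lambda\le h.\tag{4.2}$$

Then, for some $t\in I$, the point $Y^t=(1-t)Y+tp^*$ belongs to $S_\Lambda(\eta)$ with probability at least $1/2$.

*Proof.* For each value of $Y$, the function $t\mapsto f(Y^t)$ is holomorphic on $|t|<R$. The Green function of this disc satisfies

$$G(1,t)=\log\frac{R^2-t}{R(1-t)},$$

which increases on $[0,1)$. By Lemma 4.4, (4.1) and (4.2), we have $Y^t\in S_\Lambda(\eta)$ for at least half of $I$. Fubini's theorem gives the claim. ∎

*Proof of Theorem 4.1.* In each case we choose $\Lambda\ge1$ with $(1-n/m)/\Lambda\ge\theta$ and prove that

$$\nu(S_\Lambda(\eta))\ge\frac1{8N}\qquad\text{for every }\eta.\tag{4.3}$$

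Each step is then successful with conditional probability at least $1-e^{-1/8}>1/9$. By Chernoff's bound, at least $m$ of the first $36m$ steps are successful, except with probability $e^{-9m/8}$. Lemma 4.3 then finishes the proof.

*Case 1.* Take $\Lambda=1/\theta-1$, $r=\theta$, $a=0$ and $h=8eR^{1-\Lambda}$, so that (4.2) holds. We have $\rho(1-2\theta)\le R\le\rho$. For small $\theta_0$, this gives

$$\rho^{-1/\theta}\le h\le128e\rho^2\rho^{-1/\theta}\le1/2.$$

Let $Y$ have independent coordinates with law $\mathcal N(0,\theta^4)$ conditioned on $[-\theta,\theta]$. Write $z$ for the probability of this conditioning event in one coordinate. Both $\log(1/z)$ and $1-\theta^{-4}\mathbb EY_j^2$ are $O(\theta^{-1}e^{-1/(2\theta^2)})$. After decreasing $\theta_0$, both are at most $h^2$.

Take $t\in[0,h]$ from Lemma 4.5. On $[-1,1]$, each marginal of $\nu$ has density at least that of $\mathcal N(0,\theta^4)$. The relative entropy of $Y_j^t$ with respect to this marginal is therefore at most

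$$\begin{aligned}
\log\frac1{z(1-t)}+\frac{\mathbb E[(Y_j^t)^2-Y_j^2]}{2\theta^4}
&\le h^2+t+t^2-\Big(t-\frac{t^2}2\Big)(1-h^2)+\frac{t^2}{2\theta^4}\\
&\le\frac{h^2}{\theta^4}.
\end{aligned}$$

Here we used $\mathbb EY_j=0$ and $|p_j^*|\le1$. The cancellation of the terms linear in $t$ produces the factor $2$ in Corollary 4.2.

By independence, the relative entropy of $Y^t$ with respect to $\nu$ is at most $H=dh^2\theta^{-4}$. The data-processing inequality gives

$$\mathbb P(Y^t\in S)\log\frac1{\nu(S)}\le H+\log2$$

for every measurable $S$. Hence $\nu(S_\Lambda(\eta))\ge e^{-2H}/4$. This proves (4.3) with $C_1=2(128e\rho^2)^2$.

*Case 2.* Take $\Lambda=\theta^{-1/2}$, $r=\min\{1,(\rho-1)/4\}$ and $a=1-2h$. The left side of (4.2) is $O(h^\Lambda)$, so (4.2) holds for a small $h=h(\rho,\theta)$.

Let $Y$ be uniform on $[-r,r]^d$. For $t\in I$, the density of $Y^t$ with respect to $\mu$ is at most $(rh)^{-d}$. Lemma 4.5 gives $\mu(S_\Lambda(\eta))\ge(rh)^d/2$. This proves (4.3) with $C_2=\log(1/(rh))$. ∎

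*Proof of Corollary 4.2.* Theorem 3.1 gives $\rho^{2/\theta}\ge d/(11(\log Q+4))$ for every attainable $\theta$, which is the upper estimate.

Conversely, put $X=d/\log Q$ and $\theta=2\log\rho/(\log X+5\log\log X)$. In Theorem 4.1(1), we then have $\log N=O(\log Q/\log X)$. The budget used is $36mN=O(n\log d)\,Q^{o(1)}$, which is eventually at most $Q$. ∎

## 5. Affine example: Diffusion on a network

An algorithm that knows an affine decomposition of the model has more information than a sampling method. We show that it meets the same barrier if its running time is polynomial.

Fix a rational contrast $0<\kappa\le1/(2\rho)$. Consider a graph with $M$ vertices, none isolated, in which every edge has a label of the form $\pm p_j$. Let $\Delta$ be the degree matrix, and let $B(p)$ be the adjacency matrix weighted by the labels. The *network problem* is

$$A(p)u(p)=f,\qquad A(p)=\Delta-\kappa B(p),\qquad\|v\|^2=v^{\mathsf T}\Delta v.\tag{5.1}$$

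The matrix $\Delta^{-1/2}B(z)\Delta^{-1/2}$ has norm at most $\max_j|z_j|$. Thus $(1-\kappa)\Delta\preceq A(p)\preceq(1+\kappa)\Delta$ on $P$. We require $f^{\mathsf T}\Delta^{-1}f\le1/4$, which makes $u$ admissible.

To view (5.1) as diffusion, replace every vertex $v$ by $v^+$ and $v^-$. For an edge $vw$ with label $\omega$, give $v^\pm w^\pm$ conductance $(1+\kappa\omega)/2$ and give $v^\pm w^\mp$ conductance $(1-\kappa\omega)/2$. On functions that are odd under $v^+\leftrightarrow v^-$, the Laplacian of this network is $A(p)$.

**Definition 5.1.** An *efficient method with exponent $\theta(d)$* is a randomized polynomial-time algorithm with the following property. Given a network problem with rational $f$ and an integer $n\le M$, it returns at most $n^{3/2}$ rational vectors. For some fixed $K$, their span satisfies

$$\mathbb P\big(\mathscr L(W)\le M^K\mathsf d_n^{\theta(d)}\big)\ge3/4.$$

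A *parity system* is a list of equations $p_ip_jp_l=s$ over $\{\pm1\}$, each with three distinct variables. Its *value* is the maximum, over all assignments, of the average of $s\,p_ip_jp_l$. We use two published results.

- (Håstad [9]) For every $\varepsilon>0$, a polynomial-time reduction maps satisfiable formulas to parity systems of value at least $1/2$, and unsatisfiable formulas to systems of value at most $\varepsilon$.
- (Valiant–Vazirani [17]) If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula, then NP = RP.

The second part of our theorem uses a customary average-case assumption; see [2, 3].

**Assumption 5.2.** There is a $\delta>0$ for which no randomized polynomial-time algorithm distinguishes the following distributions with constant advantage. Both have $b$ variables and $\lceil b^{1+\delta}\rceil$ equations on independent uniform triples. In the first, the signs are independent and uniform. In the second, they come from a hidden uniform assignment and are flipped independently with probability $1/8$.

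**Theorem 5.3.**

1. If there is an efficient method with a constant exponent $\theta>0$, then NP = RP.
2. Under Assumption 5.2, there is a constant $C=C(\kappa,\delta)$ such that no efficient method has exponent $C/\log d$ for all large $d$.

**Remark 5.4.** Unless NP = RP, part (1) rules out any polynomial-time method with the guarantee (1.1), even for polynomially small $\gamma$. Part (2) matches Theorem 4.1(1), which gives an exponent of order $1/\log d$ with $N=1$ and $O(n\log d)$ linear solves.

The next lemma shows that a good reduced basis can discard most of a list of parity systems.

**Lemma 5.5.** Suppose that an efficient method with exponent $\theta(d)$ exists. Let $k$ be large, let $T=1024k^2$, and let $\varepsilon^{\theta(k^5)}\le\kappa^3/32$. There is a randomized polynomial-time procedure that receives $T$ parity systems, each with at most $k/6$ equations, and marks at most $T/4$ of them. If one system has value at least $1/2$ and all others have value at most $\varepsilon$, then that system is marked with probability at least $3/4$.

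*Proof.* Put $N=4k^2T$ and $n=2N$.

*Step 1: The network.* We build one component per system, using separate parameters for different systems. List each equation in all six orders, obtaining $m\le k$ signed triples $(i,j,l,s)$.

Start with vertices $v_0,\dots,v_k$. Between each pair $v_{a-1},v_a$, insert one path of length three for every triple, with labels $p_i,\ sp_j,\ p_l$. Attach $N$ leaves to $v_k$, with labels $q_1,\dots,q_N$ that are shared by all components. Place the load $1/(2T)$ at $v_0$.

Each component has at most $4k^2$ vertices besides these leaves. The whole network has size polynomial in $k$. Adding unused parameters, we may take $d=k^5$.

*Step 2: The solution.* In one component, eliminate all vertices except $v_0,\dots,v_k$. The Schur complement $S$ is tridiagonal with off-diagonal entries $-\beta$, where

$$\beta=\kappa^3\sum_{(i,j,l,s)}s\,p_i\,\frac{p_j}{4-\kappa^2p_j^2}\,p_l.$$

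It depends on $q$ only through $\sum_jq_j^2$. It also satisfies $\Delta'/2\preceq S\preceq\Delta'$, where $\Delta'=\operatorname{diag}(m,2m,\dots,2m,m+N)$. Since $(S^{-1})_{k0}=\beta^k/\det S$, the value $x$ of the solution at $v_k$ satisfies

$$\frac{|\beta/(2m)|^k}{T(m+N)}\le|x|\le\frac{2|\beta/m|^k}{T(m+N)}.\tag{5.2}$$

The value at the $j$-th leaf is $\kappa q_jx$.

*Step 3: The width.* Consider a system of value at most $\varepsilon$. Its averaged cubic polynomial is odd and multilinear, so its absolute value is at most $\varepsilon$ on the whole cube. By polarization, the associated symmetric trilinear form is bounded by $9\varepsilon/2$ on the product of three cubes. Hence $|\beta/m|\le\varepsilon$.

By (5.2), the solution on the leaves of this component has norm at most $\varepsilon^k/T$. Now retain the leaves of the exceptional component and all non-leaf vertices. These are at most $n$ coordinates, so $\mathsf d_n\le\varepsilon^k$. With probability at least $3/4$, the method therefore returns a space with

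$$\mathscr L(W)\le M^K(\kappa^3/32)^k.\tag{5.3}$$

*Step 4: Marking.* Let $\mathbf e_{t,j}$ be the coordinate vector of leaf $j$ in component $t$. These vectors are orthonormal. Mark $t$ if

$$\sum_{j=1}^N\|\Pi_W\mathbf e_{t,j}\|^2\ge3N/4.$$

This can be tested in polynomial time. The left sides sum over $t$ to at most $\dim W\le n^{3/2}\le3NT/16$. Thus at most $T/4$ systems are marked.

In the exceptional component $t$, choose an optimal assignment, so that $\beta/m\ge\kappa^3/8$. Set the parameters of the other systems to zero. For every $q\in\{\pm1\}^N$,

$$\tfrac12\big(u(p,q)-u(p,-q)\big)=\kappa x\sum_jq_j\mathbf e_{t,j}.$$

This vector is within $\mathscr L(W)$ of $W$. By (5.2), its norm is at least $\kappa(\kappa^3/16)^k/(2T\sqrt N)$. For large $k$, this exceeds twice the bound (5.3).

Hence $\|\Pi_W\sum_jq_j\mathbf e_{t,j}\|^2\ge3N/4$ for every $q$. Averaging over $q$ shows that $t$ is marked. ∎

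*Proof of Theorem 5.3.* For (1), fix $\varepsilon$ with $\varepsilon^\theta\le\kappa^3/32$, and consider a uniquely satisfiable formula. Choose $k$ polynomial in its size, so that Håstad's reduction produces at most $k/6$ equations for every restriction of the formula.

We maintain at most $T/2$ distinct prefixes of assignments, all of equal length, one of which extends to the solution. Extend each prefix in both ways and apply the reduction to the restricted formulas. Pad the list to length $T$ with systems of value zero. Exactly one system has value at least $1/2$, and the others have value at most $\varepsilon$.

Repeat the procedure of Lemma 5.5 logarithmically many times, and retain the prefixes marked in at least half of the runs. At most $T/2$ remain. By Chernoff's bound and a union bound, the correct prefix survives all rounds with probability at least $3/4$. At the end we test the remaining assignments. By [17], NP = RP.

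For (2), take $k=6\lceil b^{1+\delta}\rceil$ and $\varepsilon=2b^{-\delta/2}$. By Hoeffding's inequality, a system with uniform signs has value greater than $\varepsilon$ with probability at most $2^be^{-2b}$. A planted system has value at least $1/2$ with probability tending to one. If $C$ is large enough, then $\varepsilon^{C/\log(k^5)}\le\kappa^3/32$ for large $b$.

Insert the system to be tested at a uniform position among $T-1$ fresh systems with uniform signs, and apply Lemma 5.5. If its signs are uniform, it is marked with probability at most $1/4$, by symmetry. If it is planted, it is marked with probability at least $3/4-o(1)$. This contradicts Assumption 5.2. ∎

## 6. Randomized Polytope Division Method

R-PDM [13] maintains a division $\mathcal D_k$ of $P$ into polytopes. It selects a cell $D$ with probability proportional to $e^{\alpha J_D}$, where $\alpha\ge0$ is fixed. Here $J_D\in[0,1]$ is either the mean error on $D$ or the error at a test point. A uniform point $y\in D$ is added to the configuration, and $D$ is replaced by the pyramids with apex $y$ over its facets. We start from $\mathcal D_0=\{P\}$, so the first point is uniform.

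**Theorem 6.1.** There is a constant $c=c(\rho,\alpha)>0$ such that, for every admissible $u$ and every $n\ge1$, R-PDM satisfies

$$\mathbb P\Big(\mathscr L(\eta_{2n})\le\sqrt2\,\mathsf d_n^{\,c/(\log(ed)\log(2n))}\Big)\ge1-\frac1{4n}.$$

**Remark 6.2.** With test points, the budget is $O(dn^2)$. For $n$ polynomial in $d$, Theorem 3.1 shows that the exponent is optimal up to a factor $O(\log(2n))$. We do not know whether this factor is needed.

We do not use the exponential rate stated in [13, Section 5] for piecewise linear interpolation. That rate cannot hold: for $x^2$ on $[0,1]$, any $n$ interior nodes leave an $L^1$ error of at least $(n+1)^{-2}/6$.

The proof compares the volume of the unsuccessful set with that of the selected cell.

**Lemma 6.3.** There is a $\gamma=\gamma(\rho)>0$ such that $\mu(P\setminus S_\Lambda(\eta))\le2e\rho d\,e^{-\gamma\Lambda}$ for all $\eta$ and $\Lambda\ge1$.

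*Proof.* In polar coordinates about $p^*$, a uniform point of $P$ is $(1-t)q+tp^*$. Here $q\in\partial P$, and $t$ is independent of $q$ with density $d(1-t)^{d-1}\le d$. With $f$ from (4.1), apply Lemma 4.4 to $t\mapsto f((1-t)q+tp^*)$ on the ellipse $|t|+|1-t|<\rho$, whose diameter is $\rho$. ∎

**Lemma 6.4.** Put $\beta=1/(2\log(ed))$ and $B=4e^{1+\alpha}$. For $k\ge1$, the cell $D_k$ selected from $\mathcal D_k$ satisfies $\mathbb E\,\mu(D_k)^{-\beta}\le B(ek)^B$.

*Proof.* Every cell $D$ is a simplex or a $j$-fold pyramid over a $(d-j)$-dimensional face of $P$ [14, Theorem 3.10]. It has between $d+1$ and $2d$ facets, so $|\mathcal D_k|\ge1+kd$.

For a facet $F$, the volume fraction $v(y)=\mu(\operatorname{conv}(\{y\}\cup F))/\mu(D)$ is affine and nonnegative on $D$. Its maximum is at least $1/d$. Indeed, if $D$ is a pyramid over $F$, then $v=1$ at the apex. Otherwise $F$ comes from a facet of the cubical base, and $v=1/(d-j)$ on the opposite facet of that base.

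Shrinking $D$ towards a maximizer gives $\mathbb P(v(y)<t\max v)\le1-(1-t)^d\le dt$. Thus $\mathbb P(v(y)<t)\le d^2t$, and

$$\mathbb E\,v(y)^{-\beta}\le d^{2\beta}/(1-\beta)\le2e.$$

Let $\Xi_k=\sum_{D\in\mathcal D_k}\mu(D)^{-\beta}$. Every cell is selected with probability at most $e^\alpha/(kd)$. Therefore

$$\mathbb E\,\Xi_1\le4ed,\qquad\mathbb E\,\Xi_{k+1}\le(1+B/k)\,\mathbb E\,\Xi_k.$$

It follows that $\mathbb E\,\Xi_k\le4ed(ek)^B$. Multiplying by $e^\alpha/(kd)$ proves the claim. ∎

*Proof of Theorem 6.1.* Given the past and the selected cell, a step is unsuccessful with probability at most

$$\min\Big\{1,\frac{2e\rho d\,e^{-\gamma\Lambda}}{\mu(D_k)}\Big\}\le(2e\rho d)^\beta e^{-\gamma\beta\Lambda}\mu(D_k)^{-\beta}.$$

The factor $(2e\rho d)^\beta$ is bounded in terms of $\rho$. Take $\Lambda=C\log(ed)\log(2n)$, with $C=C(\rho,\alpha)$ large. By Lemma 6.4 and a union bound, the first $2n$ steps are all successful with probability at least $1-1/(4n)$. Apply Lemma 4.3 with $m=2n$. ∎

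## Appendix A. Determinant and two-constants estimates

*Proof of Lemma 4.3.* Take $m$ successful snapshots as the columns of an operator $\mathbb R^m\to V$, with singular values $s_1\ge\dots\ge s_m$. Each column is at distance at least $\mathscr L(\eta_K)^\Lambda$ from the span of the earlier columns. Hence $\prod_is_i\ge\mathscr L(\eta_K)^{\Lambda m}$.

Boundedness gives $\sum_is_i^2\le m$. The Eckart–Young theorem gives $\sum_{i>n}s_i^2\le m\mathsf d_n^2$. By the arithmetic–geometric mean inequality,

$$\prod_is_i^2\le\Big(\frac mn\Big)^n\Big(\frac{m\mathsf d_n^2}{m-n}\Big)^{m-n}\le2^m\mathsf d_n^{2(m-n)}.$$

Taking roots proves the claim. ∎

*Proof of Lemma 4.4.* We may assume $0<|g(1)|<1$, since otherwise the set is empty. The function $v=-\log|g|$ is nonnegative and superharmonic. Let $E$ be a compact subset of positive length of the set to be estimated, and put

$$\Psi(z)=\frac1{|E|}\int_EG_U(z,t)\,dt.$$

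This function is continuous, is harmonic off $E$, and vanishes on $\partial U$. Since $G_U(z,t)\le\log(\operatorname{diam}(U)/|z-t|)$, rearrangement gives

$$\Psi\le H:=\log\big(2e\operatorname{diam}(U)/|E|\big).$$

On $E$ we have $v\ge\Lambda v(1)$. The minimum principle gives $v\ge\Lambda v(1)\Psi/H$ throughout $U$. Evaluating at $1$ yields $H\ge\Lambda\gamma$. Taking the supremum over $E$ completes the proof. ∎
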